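# Branching Unbiased Contrastive Divergence and the Exact Drift Threshold for Finite-Variance Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The unbiased contrastive divergence algorithm of Qiu, Zhang & Wang estimates the likelihood gradient of an energy-based latent variable model from two coupled Gibbs chains. Their main theorem bounds its variance and expected running time when a geometric drift function dominates a power greater than two of the energy gradient. In this article we let the coupled chains branch, and we determine exactly how far the exponents in this hypothesis can be relaxed. Suppose that a drift function $l$ decreases by order $l^{1-\kappa}$ per sweep, that its one-sweep growth factor has a bounded $m$-th moment, and that the energy gradient is of order $l^\beta$. The branching estimator is unbiased, with bounded variance and bounded expected cost, on an explicit region of $(\kappa,m,\beta)$ that includes its boundary. Outside this region no algorithm with oracle access to the conditional distributions has the three properties. The region contains models in which Gibbs averages have infinite asymptotic variance, and models in which even an exact sample gives a gradient of infinite variance.

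## 1 Introduction

An energy-based latent variable model describes a visible vector $v\in\mathbb V$ and a hidden vector $h\in\mathbb H$ through a joint density

$$p(v,h;\theta)=Z(\theta)^{-1}\exp\{-E(v,h;\theta)\},\qquad\theta\in\Theta. \tag{1}$$

Fitting it by maximum likelihood requires the expectation of $f=\partial E/\partial\theta$ under (1). Contrastive divergence (Hinton, 2002) approximates this expectation with a few Gibbs sweeps, at the price of a bias. Building on Glynn & Rhee (2014) and Jacob et al. (2020), Qiu, Zhang & Wang (2020) removed the bias by running two chains until they meet. They proved that the resulting algorithm, unbiased contrastive divergence (UCD), has a second moment and an expected stopping time that are bounded uniformly in $\theta$.

Their theorem asks for a geometrically ergodic sampler and for more than two moments of $f$. Other analyses allow polynomial rates (Middleton et al., 2020; Douc et al., 2022), but the estimators they study share an obstacle. An ordinary trajectory occasionally makes a long excursion into the tails, and a single such excursion can dominate the estimate. Changing the coupling does not help, because it leaves the law of each trajectory unchanged.

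In this article we remove the obstacle by splitting the coupled pair into lighter copies as it moves outward, and thinning the copies as they return. The drift condition then pays for the number of copies, and no longer has to control the square of an excursion. The main contributions are the following.

- We give a branching version of UCD and prove the three conclusions of the UCD theorem under strictly weaker assumptions (Theorem 1). For example, with geometric drift and a one-sweep second moment, the condition $|f|^{2+c}\le l$ becomes $|f|\le l$.
- We prove that the range of exponents in Theorem 1 is the largest possible for any oracle algorithm (Theorem 2).
- We show that branching is needed. Methods based on unsplit trajectories are confined to a smaller range, however they are coupled (Proposition 1).

## 2 A Brief Review of Unbiased Contrastive Divergence

Write $\pi$ for the distribution (1) and $\pi f$ for the expectation of $f$ under it. We suppress $\theta$ and let $|\cdot|$ be the Euclidean norm. Under the usual conditions for differentiating an integral, the log-likelihood of an observation $v$ satisfies

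$$\nabla\ell(\theta;v)=-\mathbb E_{h\sim p(\cdot|v)}f(v,h)+\pi f. \tag{2}$$

As in UCD, the first term is taken to be computable, and the task is to estimate $\pi f$.

A Gibbs sweep from $h$ draws $v_1\sim p(\cdot|h)$ and then $h_1\sim p(\cdot|v_1)$. We write $P\varphi(h)=\mathbb E\varphi(v_1,h_1)$. UCD starts two Gibbs chains $\xi_t=(v_t,h_t)$ and $\eta_t=(v'_t,h'_t)$ from the same $h_0$ and advances the first by one sweep. From then on it draws $(\xi_t,\eta_{t-1})$ from a maximal coupling (Qiu et al., 2020, Algorithm 1, with no cap on the number of steps). From hidden states $(h,h')$, the two new states coincide with probability

$$\omega(h,h')=\int\min\{p(v|h),p(v|h')\}\,dv,$$

and the chains then stay together. One coupled step costs at most two sweeps on average. Let $\tau\ge2$ be the meeting time. With initial chain length one, the UCD estimator is

$$\sum_{t\ge1}g_t,\qquad g_1=f(\xi_1),\qquad g_t=f(\xi_t)-f(\eta_{t-1})\quad(t\ge2), \tag{3}$$

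where $g_t=0$ for $t\ge\tau$.

Theorem 1 of Qiu et al. (2020) assumes functions $r,l\ge1$ such that

$$\mathbb E\{r(v)|h\}\le\gamma_1l(h)+L_1,\qquad \mathbb E\{l(h)|v\}\le\gamma_2r(v)+L_2,\qquad |f(v,h)|^{2+c_0}\le l(h), \tag{4}$$

with $\gamma_1\gamma_2<1$ and $c_0>0$. It also assumes a bound on $\pi l$, and a minorization of $p(\cdot|h)$ on $\{l\le d\}$ for some $d>2(\gamma_2L_1+L_2)/(1-\gamma_1\gamma_2)$. It concludes that (3) is unbiased, and that its second moment and $\mathbb E\tau$ are bounded uniformly in $\theta$.

## 3 The Branching UCD Algorithm

### 3.1 Splitting the Coupled Chains

We view UCD as a single Markov chain $z_t$ that collects the reward $g_t$ at step $t$. It starts from $z_0=h_0$, passes through the pairs $z_t=(h_t,h'_{t-1})$ for $1\le t<\tau$, and enters an absorbing state $\dagger$ at time $\tau$.

Given a function $l:\mathbb H\to[1,\infty)$ and a number $\kappa\in[0,1)$, define the *height* $u$ and the *weight* $w$ of a state by

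$$u(h)=l(h),\qquad u(h,h')=\tfrac12\{l(h)+l(h')\},\qquad w(z)=u(z)^{-(1-\kappa)}.$$

A *particle* runs this chain until it is absorbed or its height has doubled or halved. In the latter two cases it is replaced by a random number of copies, so that weight is conserved on average. This is a weight window in the sense of particle transport (Kahn & Harris, 1951; Booth & Hendricks, 1984). Below, $\langle x\rangle=\lfloor x+\mathsf{Uniform}(0,1)\rfloor$ denotes an independent random rounding of $x$.

> **Algorithm 1** Branching UCD estimator of $\pi f$
>
> **Input:** initial state $h_0$, function $l$, exponent $\kappa$
>
> 1. Set $\hat g=0$, and put $\langle1/w(h_0)\rangle$ copies of $h_0$ in a list.
> 2. While the list is not empty:
>    - Remove a state $z$ from the list.
>    - Run the chain from $z$, with fresh randomness, up to the first step $T\ge1$ at which $z_T=\dagger$ or $u(z_T)\notin(u(z)/2,\,2u(z))$.
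>    - Let $G$ be the sum of the $T$ rewards, and add $w(z)G$ to $\hat g$.
>    - If $z_T\ne\dagger$, add $\langle w(z)/w(z_T)\rangle$ copies of $z_T$ to the list.
> 3. Return $\hat g$.

Let $N$ be the total number of steps made by all particles. When $l\equiv1$ there is only one particle, and Algorithm 1 is UCD with $N=\tau$.

### 3.2 Theoretical Guarantees

The following assumptions are imposed for all $\theta\in\Theta$, with common constants.

**Assumption 1.** *(Drift) There are $l:\mathbb H\to[1,\infty)$, $\kappa\in[0,1)$ and $c,L>0$ such that $Pl\le l-c\,l^{1-\kappa}+L$.*

**Assumption 2.** *(Overlap) There are $\varepsilon>0$ and $d>0$, with $c\,d^{1-\kappa}>2L$, such that $\omega(h,h')\ge\varepsilon$ whenever $l(h),l(h')\le d$.*

**Assumption 3.** *(One-sweep moments) There are $m\ge1$, $\beta\ge0$ and $B<\infty$ such that $Pl^m\le B\,l^m$ and $P|f|^2\le B\,l^{2\beta}$.*

The case $\kappa=0$ is geometric drift, and $\kappa>0$ is the polynomial drift of Jarner & Roberts (2002). The first inequality of Assumption 3 is automatic for $m=1$. For larger $m$ it only limits what one sweep can do. Since $B$ may be arbitrarily large, $\pi l^m$ and $\pi|f|^2$ may both be infinite.

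Define

$$q=\min\left\{m-1,\ \frac{(1-\kappa)(m-1)}{m-1+\kappa}\right\}\quad\text{for }m>1,\qquad q=0\quad\text{for }m=1. \tag{5}$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and*

$$2(\beta+\kappa)\le1+q. \tag{6}$$

*Then there is a constant $D$, depending only on the constants in the assumptions, such that for every $\theta\in\Theta$ and every $h_0\in\mathbb H$, Algorithm 1 satisfies*

$$\mathbb E\hat g=\pi f,\qquad\mathbb E|\hat g|^2\le D\,l(h_0),\qquad\mathbb EN\le D\,l(h_0).$$

The setting of Qiu et al. (2020) is the case $\kappa=0$, $m=1$. Indeed, (4) gives Assumption 1 with $c=1-\gamma_1\gamma_2$ and $L=\gamma_2L_1+L_2$, and their minorization gives Assumption 2. The bound $|f|^2\le l$ gives Assumption 3 with $\beta=1/2$, so $c_0=0$ is allowed. When $h_0\sim p(\cdot|v)$ is drawn at a data point, $\mathbb El(h_0)\le\gamma_2r(v)+L_2$ for all $\theta$.

Other special cases of (6) are listed below. The last column is justified in Section 4.

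| Drift | One-sweep moments | Algorithm 1 | Best possible without branching |
|---|---|---|---|
| geometric | $1\le m\le2$ | $\beta\le m/2$ | $\beta\le1/2$ |
| geometric | $m\ge2$ | $\beta\le1$ | $\beta\le1/2$ |
| polynomial | every $m$ | $2\beta+3\kappa<2$ | $2\beta+2\kappa\le1$ |

Theorem 1 supplies what the stochastic gradient method needs, so the convergence rate of UCD training extends to the whole region (6).

**Corollary 1.** *In the setting of Theorem 1, let $\Theta$ be compact and convex, and let $\ell(\cdot;v)$ be concave with a bounded gradient given by (2). Suppose that $\sup_\theta\mathbb E\{l(h)|v\}<\infty$. Run projected gradient ascent with step sizes $\alpha_i\propto i^{-1/2}$, replacing $\pi f$ by Algorithm 1 started from $h_0\sim p(\cdot|v)$. Then the average $\bar\theta_n$ of the first $n$ iterates satisfies*

$$\max_\Theta\ell(\cdot;v)-\mathbb E\ell(\bar\theta_n;v)=O(n^{-1/2}).$$

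## 4 Limits of Unbiased Gradient Estimation

We now show that (6) is a property of the problem and not only of Algorithm 1.

Fix $\theta$. An *oracle algorithm* is a randomized procedure that adaptively queries states $(v,h)$ of its own choosing. A query returns the number $l(h)$ and the four entire functions $E(v,\cdot)$, $E(\cdot,h)$, $f(v,\cdot)$ and $f(\cdot,h)$. The cost is the number of queries. With a bounded number of queries, such an algorithm can sample or evaluate conditional distributions, couple two of them in any way, or compute a conditional expectation of $f$. Algorithm 1 is an oracle algorithm of cost $O(N)$.

**Theorem 2.** *Let $\kappa\in[0,1)$, $m\ge1$ and $\beta\ge0$ violate (6). There is a family of models on one countable state space, with finite energies and $\pi|f|<\infty$, that satisfies Assumptions 1–3 with common constants and has the following property. Every oracle algorithm that halts almost surely and is unbiased for $\pi f$ on the whole family has infinite variance or infinite expected cost on some member.*

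Next we isolate the role of branching. A *trajectory method* grows any number of Gibbs trajectories from $h_0$, and decides adaptively which to extend and when to stop. Several trajectories may be extended jointly, provided that each new state has the Gibbs transition law given the entire past. The method never copies a trajectory, and it sees $f$ only at visited states. Its cost is the number of transitions. UCD and its lagged and time-averaged versions are trajectory methods.

**Proposition 1.**

*(a) If Assumptions 1–3 hold and $2(\beta+\kappa)\le1$, the conclusions of Theorem 1 hold for the UCD estimator (3), with $N=\tau$.*

*(b) If $2(\beta+\kappa)>1$, then for every $m\ge1$ the conclusion of Theorem 2 holds with trajectory methods in place of oracle algorithms.*

The gain from branching is therefore exactly the term $q$ in (6). It is positive whenever $m>1$.

## 5 Related Work

The estimator (3) comes from Glynn & Rhee (2014) and Jacob et al. (2020). Middleton et al. (2020) proved finite variance under polynomial tails of the meeting time. Douc et al. (2022) assume that the meeting time from two independent stationary starts has a finite $s$-th moment, that $f\in L^r(\pi)$, and that the initial law has a bounded density with respect to $\pi$. They obtain finite variance when $1/r+1/s<1/2$, which also implies a central limit theorem for the ordinary average. Kahalé (2022) debiases time averages under a forgetting condition, and Papp & Power (2026) give sharp bounds for contractive couplings. All of these estimators are built from unsplit trajectories. By Proposition 1(b), no sharper analysis of them can cover the region $1<2(\beta+\kappa)\le1+q$.

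Splitting and roulette are classical. Dean & Dupuis (2009) design splitting rules for rare events from subsolutions, and Blanchet & Glynn (2008) use Lyapunov inequalities to bound importance sampling variances. Hairer & Weare (2014) show that branching at every step can be unstable for diffusive dynamics, which is the difficulty our window avoids. The closest work in purpose is that of Webber et al. (2020), who prove that weighted ensemble splitting (Huber & Kim, 1996) can reduce the asymptotic variance of MCMC. Their estimates are consistent in the long run, and they are not exactly unbiased. To our knowledge, the branching coupled estimator, the threshold (6) and the matching lower bound are new.

The proofs borrow three standard devices. Adding a constant to a sum of drift functions is the argument of Hairer & Mattingly (2011). Taking concave powers of a drift function follows Jarner & Roberts (2002). Inequality (14) below is a first-order revealment inequality of the kind used by O'Donnell & Servedio (2007) and Schramm & Steif (2010).

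## 6 Examples

### 6.1 A Heavy-Tailed Latent Variable with Gaussian Noise

Let $v,h\in\mathbb R$, let $\Theta=[\theta_-,\theta_+]$ with $\theta_->1$, and take

$$E=\tfrac12(v-h)^2+\tfrac{1+\theta}2\log(1+h^2),\qquad f=\tfrac12\log(1+h^2).$$

Put $\Lambda_s(x)=(1+x^2)^{s/2}$, and let $\phi$ be the standard normal density. Taylor's formula and the inequality $\Lambda_s(x+y)\le2^{|s|/2}\Lambda_s(x)\Lambda_{|s|}(y)$ give

$$\phi*\Lambda_s\asymp\Lambda_s,\qquad \phi*\Lambda_s=\Lambda_s+\tfrac12s(s-1)\Lambda_{s-2}+O(\Lambda_{s-4}),$$

uniformly for bounded $s$. Since $\mathbb E\{\Lambda_s(h)|v\}=(\phi*\Lambda_{s-1-\theta})(v)/(\phi*\Lambda_{-1-\theta})(v)$ and $v|h\sim\mathcal N(h,1)$, it follows that

$$P\Lambda_s=\Lambda_s-s(\theta+2-s)\Lambda_{s-2}+O(\Lambda_{s-4}).$$

Choose $3<s<\theta_-+2$ and $l=\Lambda_s$. Assumption 1 holds with $\kappa=2/s<2/3$. Assumption 2 holds because the level sets are compact. Assumption 3 holds for every $m$ and every $\beta>0$. Taking $m$ large and $\beta$ small, Theorem 1 applies on all of $\Theta$.

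For $\theta\le2$, the Gibbs average of $f$ has infinite asymptotic variance. Otherwise, by reversibility of the hidden chain (Kipnis & Varadhan, 1986), we would have

$$\mathrm{Cov}_\pi(f,\psi)^2\le C\,\mathbb E\,\mathrm{Var}\{\psi(h)|v\}\le C\,\mathbb E\{\psi(h)-\psi(v)\}^2$$

for all bounded $\psi$. Take $\psi(h)=\min\{1,(|h|/R-1)_+\}$ and let $R\to\infty$. The left side is at least of order $R^{-2\theta}\log^2R$, while the right side is $O(R^{-2-\theta})$. This is a contradiction.

### 6.2 A Tempered Student Model

Let $v\in\mathbb R$, $h>0$, $\theta\in[0,1]$ and $\nu>3$, and take

$$E=\tfrac12h(\nu+v^2)-\tfrac{\nu-1}2\log h+\theta v^2,\qquad f=v^2.$$

Here $v|h\sim\mathcal N(0,1/(h+2\theta))$, and $h|v$ is gamma with shape $(\nu+1)/2$ and rate $(\nu+v^2)/2$. The first two moments of $h$ given $v$ are bounded, and

$$\mathbb E(h^{-1}|v)=\frac{\nu+v^2}{\nu-1},\qquad\mathbb E(h^{-2}|v)=\frac{(\nu+v^2)^2}{(\nu-1)(\nu-3)}.$$

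For $l=h+1/h$ we obtain $Pl\le l/(\nu-1)+L$, $Pl^2\le Bl^2$ and $Pf^2\le3l^2$. The level sets of $l$ are compact in $(0,\infty)$. Thus Theorem 1 applies with $\kappa=0$, $m=2$ and $\beta=1$, a point on the boundary of (6).

At $\theta=0$ the visible variable has a Student distribution with $\nu$ degrees of freedom. For $3<\nu\le4$, therefore, $\mathrm{Var}_\pi f$ is infinite at $\theta=0$ and diverges as $\theta\downarrow0$. A gradient based on an exact sample has unbounded variance over $\Theta$, while that of Algorithm 1 is bounded.

## 7 Discussion

In this article the drift function, which serves only as a proof device in UCD, is used to steer the simulation. This enlarges the set of models for which an unbiased gradient with bounded variance and expected cost is available. Within the scale of Assumptions 1–3, no oracle algorithm can enlarge it further.

The improvement has limits. Algorithm 1 must evaluate $l$ and know $\kappa$, although it needs none of the other constants. The sharpness concerns the exponents, and we have not optimized $D$. In particular, we claim no gain for binary restricted Boltzmann machines, where $l$ can be taken constant. The results are theoretical, and the practical tuning of the window remains to be studied.

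## A Proof of Theorems

### A.1 Theorem 1

In this subsection, $\lesssim$ hides constants that depend only on those in Assumptions 1–3. Increasing $\beta$ preserves Assumption 3, so we may assume equality in (6). Put

$$a=1-\kappa,\qquad\rho=\beta+\kappa=(1+q)/2.$$

By (5), $0\le q\le a$. Hence $\rho\in[1/2,1]$, and $q=1$ is possible only when $\kappa=0$.

Let $Q$ be the transition kernel of $z_t$. All functions of the state, including their powers, are set to zero at $\dagger$. Under $\mathbb E_z$ the chain starts from $z$, and $g_t$ denotes the reward of its $t$-th step. With $A=(2L+1)/\varepsilon$, define

$$U(h,h')=l(h)+l(h')+A,\qquad U(h)=2\{2l(h)+L+A\}.$$

Then $1\le u\le U\lesssim u$.

**Lemma 1.** *There is $c_1>0$ such that $QU\le U-c_1U^a$. Moreover, $QU^m\lesssim U^m$ and $\mathbb E_z|g_1|^2\lesssim U(z)^{2\beta}$.*

*Proof.* At an initial state, $QU(h)=Pl(h)+l(h)+A\le U(h)/2$.

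At a pair with $l(h),l(h')\le d$, absorption has probability at least $\varepsilon$. Hence $QU\le U+2L-\varepsilon A=U-1$, while $U\le2d+A$.

At any other pair, $l_*=\max\{l(h),l(h')\}$ exceeds $d$, and

$$QU\le U-c\,l_*^a+2L\le U-(c-2L/d^a)\,l_*^a.$$

Here $c-2L/d^a>0$ and $U\lesssim l_*$. This proves the first claim. The other two follow directly from Assumption 3. ∎

**Lemma 2.** *We have $\mathbb E_z\sum_t|g_t|\lesssim U(z)^\rho$. The function $b(z)=\mathbb E_z\sum_tg_t$ equals $\pi f$ at every initial state, and $\pi|f|\lesssim1$.*

*Proof.* By Jensen's inequality and concavity,

$$QU^\rho\le(U-c_1U^a)^\rho\le U^\rho-\rho c_1U^\beta.$$

Therefore $\sum_{t\ge0}Q^tU^\beta\lesssim U^\rho$, and Lemma 1 gives the first claim.

Invariance of $\pi$ and the bound $P(l\wedge n)\le(Pl)\wedge n$ give

$$\pi\{l\wedge n-(l-cl^a+L)\wedge n\}\le0.$$

The integrand is at least $-L$ and tends to $cl^a-L$. By Fatou's lemma, $\pi l^a\le L/c$. Since $\beta\le a$, we get $\pi|f|=\pi P|f|\le\sqrt B\,L/c$.

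Each $f(\xi_n)$ is integrable by Assumptions 1 and 3, and both chains are marginally Gibbs chains. From an initial state $h$, telescoping thus gives $\mathbb E_h\sum_{t\le n}g_t=P^nf(h)$. Hence $P^nf(h)\to b(h)$. From a pair, $P^nf(h)-P^nf(h')=\mathbb E_{(h,h')}g_n\to0$. So $b$ is constant on initial states.

When $h_0$ is stationary, the variables $P^nf(h_0)=\mathbb E\{f(\xi_n)|h_0\}$ have mean $\pi f$. They are uniformly integrable, because every $\xi_n$ has law $\pi$. The constant is therefore $\pi f$. ∎

Now consider one particle started at $z$, with lifetime $T$ and total reward $G$ as in Algorithm 1. Define

$$K\varphi(z)=\mathbb E_z\varphi(z_T),\qquad\Delta=U-KU.$$

Optional stopping in Lemma 1, with Fatou's lemma, shows that $T$ is finite almost surely and

$$c_1\mathbb E_z\sum_{t<T}U(z_t)^a\le\Delta(z)\le U(z).$$

By telescoping,

$$\sum_{j\ge0}K^j\Delta\le U. \tag{7}$$

Both the cost and the variance will be bounded through (7).

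**Lemma 3.** *As functions of the starting state,*

$$u^a\,\mathbb ET\lesssim\Delta,\qquad\mathbb E|G|^2\lesssim u^q\Delta,\qquad KU^m\lesssim u^{m-a}\Delta. \tag{8}$$

*For each $s\in(0,1)$, and also for $s=1$ if $\kappa=0$, there is $\delta\in(0,1)$, depending only on $s$ and the constants, such that*

$$KU^s\le(1-\delta)U^s. \tag{9}$$

*Proof.* Write $u=u(z)$. Before time $T$ the height lies in $(u/2,2u)$, so the optional stopping bound gives the first inequality of (8).

The same argument shows that from any state in this window the expected exit time is $\lesssim u^\kappa$. Since $T^2\le2\sum_{t<T}(T-t)$, the Markov property gives $\mathbb ET^2\lesssim u^\kappa\mathbb ET$. Decompose $G$ into the sum of the conditional means of its terms and a stopped martingale. By Lemma 1,

$$\mathbb E|G|^2\lesssim u^{2\beta}(\mathbb ET^2+\mathbb ET)\lesssim u^{2\beta+\kappa-a}\Delta=u^q\Delta.$$

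Also,

$$KU^m\le\mathbb E\sum_{t<T}U(z_{t+1})^m=\mathbb E\sum_{t<T}QU^m(z_t)\lesssim u^m\,\mathbb ET\lesssim u^{m-a}\Delta.$$

For (9), note first that $KU\le QU$ by optional stopping. This settles the case $s=1$, $\kappa=0$. It also settles initial states, where $KU^s\le(KU)^s\le2^{-s}U^s$.

Let $z$ be a pair and $s<1$, and put $X=U(z_T)/U(z)$. Either $X=0$, or $|U(z_T)-U(z)|=2|u(z_T)-u|\ge u$. In both cases $|X-1|\ge1/(2+A)$. By strict concavity, there is $\delta>0$ such that $X^s\le1+s(X-1)-\delta$. Taking expectations and using $\mathbb EX\le1$ proves (9). ∎

The next lemma is the main estimate. Its three terms are the noise from the rewards of a particle, from the state where it ends, and from the random rounding.

**Lemma 4.** *Let $\Psi=w\,\mathbb E|G|^2+w\,K|b|^2+K(w|b|^2)$. Then $\sum_{j\ge0}K^j\Psi\lesssim U$.*

*Proof.* Since $w=u^{-a}$ and $q\le a$, the first term is $\lesssim\Delta$ by (8). By Lemma 2, $|b|^2\lesssim U^{1+q}$.

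If $q=0$, put $s=(1+\kappa)/2$. Then $wK|b|^2\lesssim U^\kappa\le U^s$ and $K(w|b|^2)\lesssim KU^s\le U^s$. The claim follows from (7) and (9).

Suppose now that $q>0$, and put $F=|b|^2/U^q$. Then $F\lesssim U$. By the Cauchy–Schwarz inequality and (9) with $s=q$,

$$|Kb|^2\le(KU^q)(KF)\le(1-\delta)U^q\,KF.$$

The strong Markov property gives $b=\mathbb EG+Kb$, so

$$|b|^2\le(1+1/\delta)\,\mathbb E|G|^2+(1+\delta)|Kb|^2.$$

Dividing by $U^q$ and using (8), we obtain a constant $C$ such that

$$F\le C\Delta+(1-\delta^2)KF.$$

Iterate this inequality. The remainder tends to zero because $K^nF\lesssim U$, so $F\le C\sum_{i\ge0}(1-\delta^2)^iK^i\Delta$. Then (7) gives

$$\sum_{j\ge0}K^jF\le CU/\delta^2. \tag{10}$$

We next claim that for any two states $z,z'$,

$$w(z)|b(z')|^2\lesssim F(z')+u(z)^{a-m}U(z')^m. \tag{11}$$

If $U(z')^q\le u(z)^a$, the left side is at most $F(z')$. Otherwise $U(z')>u(z)^{a/q}$, and

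$$w(z)|b(z')|^2\lesssim u(z)^{-a}\,U(z')^{-(m-1-q)}\,U(z')^m\le u(z)^{-a(m-1)/q}\,U(z')^m\le u(z)^{a-m}\,U(z')^m.$$

The second inequality uses $q\le m-1$. The third uses $a(m-1)/q\ge m-1+\kappa=m-a$. These are precisely the two constraints in (5).

Integrating (11) against $K(z,dz')$ and using (8) gives $wK|b|^2\lesssim KF+\Delta$. Finally, $w|b|^2\lesssim F$ because $q\le a$. Thus $\Psi\lesssim\Delta+KF$, and the claim follows from (7) and (10). ∎

*Proof of Theorem 1.* Call the initial particles generation $0$, and the copies that replace a particle of generation $j$ generation $j+1$. Since $\mathbb E\langle x\rangle=x$, induction gives, for every $\varphi\ge0$,

$$\mathbb E\sum_{z\in\text{generation }j}w(z)\varphi(z)=K^j\varphi(h_0). \tag{12}$$

Take $\varphi(z)=u(z)^a\mathbb E_zT$ and sum over $j$. By (7) and (8), $\mathbb EN\lesssim U(h_0)\lesssim l(h_0)$. Every particle makes at least one step, so there are finitely many particles almost surely.

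Define

$$M_j=\sum_{\text{generations}<j}w(z)G+\sum_{\text{generation }j}w(z)b(z).$$

By Lemma 2, $\mathbb EM_0=\pi f$ and $|M_0|\le2|\pi f|\lesssim1$. Given the past, $M_{j+1}-M_j$ is a sum of independent terms, one for each particle of generation $j$, of the form

$$w(z)G+\langle w(z)/w(z_T)\rangle\,w(z_T)b(z_T)-w(z)b(z).$$

The middle term is read as zero on absorption. Each such term has mean zero because $b=\mathbb EG+Kb$. Since $\mathbb E\langle x\rangle^2\le x^2+x$, its second moment is at most $2w(z)\Psi(z)$. By (12) and Lemma 4,

$$\sum_{j\ge0}\mathbb E|M_{j+1}-M_j|^2\le2\sum_{j\ge0}K^j\Psi(h_0)\lesssim l(h_0).$$

Thus $M_j$ is a martingale bounded in $L^2$. It equals $\hat g$ for all large $j$, so $\mathbb E\hat g=\pi f$ and $\mathbb E|\hat g|^2\lesssim l(h_0)$. None of the constants depends on $\theta$. ∎

### A.2 Corollary 1

By Theorem 1, the stochastic gradients are conditionally unbiased, with second moments bounded by a constant $C$. Let $\theta^*$ maximize $\ell$, and put $d_i=\mathbb E|\theta_i-\theta^*|^2$. Concavity and the nonexpansiveness of the projection give

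$$\ell(\theta^*)-\mathbb E\ell(\theta_i)\le\frac{d_i-d_{i+1}}{2\alpha_i}+\frac{C\alpha_i}2.$$

The $d_i$ are bounded and the steps decrease, so the sum over $i\le n$ is $O(\sqrt n)$. Divide by $n$ and apply Jensen's inequality. ∎

### A.3 Theorem 2

Write $\rho=\beta+\kappa$. The models are random walks on a tree, with one hidden trap at each height. Constants in this subsection may depend on the parameters of the construction, but not on the height or on the member of the family.

**The tree.** Fix $\lambda\ge1$ and $\delta>0$, to be chosen later, and put

$$\nu=\max\{\lambda-1+\kappa,\ m(\lambda-1)\},\qquad\zeta=(1-2^{-\delta})/12.$$

For $j\ge1$, write $r=2^j$ and set

$$R_j=2r^\lambda,\qquad n_j=\lceil r^\nu\rceil,\qquad s_j=r^{-1-\delta},\qquad e_j=\zeta s_jr^\kappa/n_j.$$

The tree has a spine $0,1,2,\dots$, in which the edge $\{j-1,j\}$ has weight $s_j$. Each spine vertex $j\ge1$ carries $n_j$ leaves, attached by edges of weight $e_j$. One of them, leaf number $i_j$, is the *trap*. Every leaf also has a loop, of weight $e_jR_j^\kappa$ at the trap and $e_j$ at the other leaves.

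The vertex $j$, its leaves, and all the edges just described have *index* $j$. We give the vertex $0$ index $1$. There are at most $3n_j$ vertices and at most $3n_j$ edges of index $j$.

Let $\mathbb H$ be the set of vertices and $\mathbb V$ the set of edges, including loops. Write $W(v)$ for the weight of an edge, and $W(h)=\sum_{v\ni h}W(v)$. The total weight is finite, because $n_je_j=\zeta r^{\kappa-1-\delta}$ and $e_jR_j\le2\zeta r^{-\delta}$.

Set $l(j)=2^j$ on the spine. At index $j$, set $l=R_j$ at the trap and $l=r+r^{1-\kappa}$ at the other leaves.

**Drift and moments.** First consider the density proportional to $W(v)\mathbf 1\{h\in v\}$, with conditionals $p_0$ and Gibbs kernel $P_0$. Its hidden chain moves from $h$ to a neighbor $h'\ne h$ with probability $W(\{h,h'\})/(2W(h))$. At a spine vertex $j\ge1$,

$$2W(j)(P_0l-l)(j)\le-\tfrac12s_jr+s_{j+1}r+n_je_jr^{1-\kappa}+e_jR_j\le(-6\zeta+\zeta+2\zeta)s_jr.$$

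Since $W(j)\le3s_jr^\kappa$, the drift there is at most $-(\zeta/2)l^{1-\kappa}$.

An ordinary leaf returns to the spine with probability $1/4$, and a trap does so with probability at least $R_j^{-\kappa}/4$. In both cases the drift is at most $-l^{1-\kappa}/8$. Also $P_0l(0)=3/2$. Hence

$$P_0l\le l-(\zeta/2)l^{1-\kappa}+1.$$

Every move at most doubles $l$, except possibly the move from $j$ to its trap. That move has probability at most $1/n_j$, and $(R_j/r)^m\le2^mn_j$. Therefore $P_0l^m\le2^{m+1}l^m$.

**The models.** Choose numbers $0<t_j\le\min(s_j,e_j)$ with $\sum_j3n_jt_jR_j^{m+2\beta}\le1$. Let $t(\cdot)$ equal $t_j$ on the vertices and edges of index $j$. Define a finite energy by

$$e^{-E(v,h)}=W(v)\mathbf 1\{h\in v\}+t(v)t(h).$$

Let $x_j$ be the state formed by trap $j$ and its loop. Given signs $\sigma_j\in\{-1,1\}$, put $f(x_j)=\sigma_jR_j^\beta$, and $f=0$ elsewhere. This $f$ is the derivative at $\theta=0$ of the energy $E+\arctan(\theta f)$. The family is indexed by the sequences $(i_j,\sigma_j)_{j\ge1}$, and the initial state is $h_0=0$.

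Since $t\le W$ on both vertices and edges,

$$p(v|h)\le p_0(v|h)+t(v),\qquad p(h|v)\le p_0(h|v)+t(h).$$

Vertices of index $j$, and endpoints of edges of index $j$, have $l\le R_j$. It follows that $P\varphi\le P_0\varphi+2$ for every function $\varphi(h)$ with $0\le\varphi\le l^m$. Similarly, $P|f|^2\le l^{2\beta}+1$. Thus Assumptions 1 and 3 hold.

Assumption 2 holds for any sufficiently large $d$, because level sets are finite and the conditionals are positive. Apart from the signs, the members of the family are relabelings of one another. All constants, including $Z$, are therefore common to the family.

Finally, $\pi f=\sum_j\sigma_j\mu_j$, where

$$\mu_j=\pi(x_j)R_j^\beta\asymp e_jR_j^\rho,\qquad\mu_j\sqrt{n_j}\asymp r^{\chi(\lambda)-\delta},\qquad\chi(\lambda)=\kappa-1+\lambda\rho-\nu/2. \tag{13}$$

**Choice of parameters.** Since (6) fails, one of two cases holds.

- If $2\rho>m$, then $\chi(\lambda)\to\infty$ as $\lambda\to\infty$, because $\nu\le m(\lambda-1)+\kappa$.
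- Otherwise $m>1$ and $(2\rho-1)\lambda_0>1-\kappa$, where $\lambda_0=1+\kappa/(m-1)$. At $\lambda_0$ the two terms defining $\nu$ agree, and $2\chi(\lambda_0)=(2\rho-1)\lambda_0-(1-\kappa)>0$.

By continuity, in either case there is $\lambda>1$ with $\chi(\lambda)>0$. Take $\delta=\chi(\lambda)$. Then $\mu_j\sqrt{n_j}\asymp1$. Since $\nu>0$, we also have $\pi|f|=\sum_j\mu_j<\infty$.

**Reduction to a uniform bound.** Suppose that an unbiased algorithm, with output $Y$ and cost $N$, has $\mathbb E(Y^2+N)<\infty$ on every member. The index set of the family is a compact product of finite sets.

Restrict the expectation to runs that query only states of index at most $n$. The result depends only on the first $n$ coordinates of the member, and it increases to $\mathbb E(Y^2+N)$ as $n\to\infty$. So $\mathbb E(Y^2+N)$ is lower semicontinuous. By Baire's theorem, it is bounded by some $M$ on a cylinder that fixes only the coordinates $j\le J$.

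Draw the remaining coordinates independently and uniformly. Expectations below include this draw.

**The variance.** Say that a query $(v,h)$ *inspects* a leaf if $h$ is that leaf or $v$ is its loop. A query inspects at most two leaves. Its answer does not depend on $(i_j,\sigma_j)$ as long as it does not inspect trap $j$. Let $A_j$ be the event that trap $j$ is inspected, and put $X_j=\sigma_j\mathbf 1_{A_j}$ for $j>J$.

Flipping $\sigma_j$ changes no query up to and including the first inspection of trap $j$. In particular, it leaves the whole run unchanged on $A_j^c$. Together with unbiasedness, this gives

$$\mathbb E(YX_j)=\mathbb E(Y\sigma_j)=\mu_j.$$

The $X_j$ are orthogonal. To see this, split $A_j\cap A_k$ according to which trap is found later, breaking ties by index. Flipping the sign of that trap preserves the event and reverses the sign of $X_jX_k$. Bessel's inequality now yields

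$$\sum_{j>J}\frac{\mu_j^2}{\mathbb P(A_j)}\le\mathbb EY^2\le M. \tag{14}$$

**The cost.** Fix the private randomness of the algorithm and all coordinates other than $j$. Run the algorithm while answering as if every leaf of index $j$ were ordinary. It inspects some list of $k\le n_j$ distinct leaves of that index. The real run follows this list until it reaches leaf $i_j$.

Conditionally, therefore, $A_j$ has probability $k/n_j$. The expected number of inspected leaves of index $j$ is at least

$$\frac{k(k+1)/2+(n_j-k)k}{n_j}\ge\frac k2.$$

Averaging and summing over $j$ gives $\sum_{j>J}n_j\mathbb P(A_j)\le4\,\mathbb EN\le4M$.

By (14) and the Cauchy–Schwarz inequality, $\sum_{j>J}\mu_j\sqrt{n_j}\le2M$. This contradicts $\mu_j\sqrt{n_j}\asymp1$. ∎

### A.4 Proposition 1

(a) Apply Lemmas 1 and 2 with $m=1$, $\rho=1/2$ and $\beta=1/2-\kappa$. They give unbiasedness and

$$\mathbb E\tau\le\sum_{t\ge0}Q^tU^a(h_0)\le U(h_0)/c_1.$$

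Expand the square of $\sum_t|g_t|$, and apply Lemma 2 to the rewards after time $t$. The conditional Cauchy–Schwarz inequality and $QU\le U$ then give

$$\mathbb E\Big(\sum_t|g_t|\Big)^2\lesssim\sum_{t\ge1}\mathbb E\big\{|g_t|^2+|g_t|\,U(z_t)^{1/2}\big\}\lesssim\sum_{t\ge0}Q^t\big(U^{2\beta}+U^{\beta+1/2}\big)(h_0).$$

Both exponents are at most $a$, so the right side is $\lesssim l(h_0)$.

(b) Use the models of Section A.3 with $\lambda=1$, so that $\nu=\kappa$, and with $\delta=2\rho-1>0$. Fix the positions of the traps and vary only the signs. Then $e_j\asymp r^{-2\rho}$, and (13) gives $\mu_j\asymp r^{-\rho}$. Hence $\pi|f|<\infty$ and $\mu_j^2\asymp e_j$.

Suppose that an unbiased trajectory method has finite variance and finite expected cost on every member. Let $A_j$ be the event that it visits $x_j$. The sign $\sigma_j$ has no effect before such a visit, so the reduction to a cylinder and the proof of (14) apply unchanged.

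In stationarity, the probability that a sweep enters trap $j$ equals the probability that a sweep leaves it. To leave, the sweep must either choose an edge other than the loop, or choose the loop and then another vertex. This probability is therefore at most $(e_j+2t_j)/Z\le3e_j/Z$.

By the cycle formula for a positive recurrent chain, an excursion from $0$ enters trap $j$ at most $3e_j/\{Z\,\pi(h=0)\}$ times on average. The same bound holds, conditionally on the past, for every excursion that the method begins, whether or not it is completed. Each excursion costs at least one transition. Hence $\mathbb P(A_j)\lesssim e_j\,\mathbb EN\le e_jM$.

The terms of (14) are then bounded away from zero, which is a contradiction. ∎
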